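# Secure Adaptive Group Testing with Colluding Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Secure Adaptive Group Testing*, a mixer pools $N$ items so that a lab can identify $K$ defective ones, while an eavesdropper who sees each outcome with probability $\delta$ learns essentially nothing. For fixed $K$, Cohen, Cohen and Gurewitz showed that a private feedback link of rate $R_f$ gives capacity $\min\{1,1-\delta+R_f\}$. Their link carries only a key, which is expanded into one share per item.

We ask what happens when the items collude. Up to $J=N^{\gamma+o(1)}$ items, defective or not, give the eavesdropper their statuses and their rows of the testing matrix. Let $K$ be fixed, $0<\delta<1$ and $0\le\gamma<1$. Suppose a link of rate $R_f>0$ is divided between a uniform key and deterministic reports on the outcomes. We prove that the capacity is

$$\max_{0\le k\le K}\ \min\left\{\frac{K}{k(1+\delta\gamma)+\frac{K-k}{1-\delta}},\ \frac{K(1-\delta+R_f)}{K+k\gamma}\right\}.$$

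Keys alone cannot exceed $1-\delta$ once $J\to\infty$. Yet for $\gamma=0$, reports of arbitrarily small rate restore the full capacity. For $\gamma>0$ the capacity is a staircase. It stays at $1-\delta$ until $R_f=\gamma(1-\delta)/K$ and then climbs $K$ steps to $1/(1+\delta\gamma)$.

For arbitrary stochastic feedback, we prove the same formula when $K=1$. For every fixed $K$, we prove it up to the top of the first step and on the final plateau.

## I. Introduction

*Group Testing* (GT), which goes back to Dorfman [1], finds $K$ defective items among $N$ by testing pools. A pool is positive when it contains a defective item. For fixed $K$ and vanishing error probability, about $K\log N$ tests are necessary and sufficient, whether or not the pools adapt to earlier outcomes [2], [3].

In *Secure GT* [4], an eavesdropper, Eve, obtains each outcome with probability $\delta$. The mixer, who prepares the pools, randomizes each item's row of the testing matrix independently. The rate $K\log N/T$ achievable with $T$ tests then drops from $1$ to $1-\delta$.

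Cohen, Cohen and Gurewitz [5] added a private link of rate $R_f$ from the lab to the mixer, and obtained the capacity $\min\{1,1-\delta+R_f\}$. Their lab ignores the outcomes and sends a key. The mixer does not know which items need protection, so it expands the key by an MDS code into $N$ shares. Each share helps select the row of one item.

This makes the rows dependent, since any $K$ shares determine all the others. But an item often knows its own row. A patient may be told which tubes receive her sample, and a sensor must know the slots in which to transmit. How much of the gain from feedback survives when some items side with Eve?

### Main Contribution

We answer this question for fixed $K$ and coalitions of size $N^{\gamma+o(1)}$, $0\le\gamma<1$, when the feedback consists of a key and of deterministic reports on the outcomes. The direct part has strong secrecy, and the converse assumes only weak secrecy.

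Against a growing coalition, every rate above $1-\delta$ needs both kinds of feedback. Our scheme uses the reports to shrink the set of candidates for a defective item until it is unlikely to contain a colluder. The key is then applied to these candidates only. This screening costs $\gamma\log N$ report bits and $\delta\gamma\log N$ extra tests per defective item.

The converse shows that neither cost can be reduced. Partial screening gains nothing, and neither does screening several defective items jointly. The main step shows that a random coalition lets Eve find a key that performs as well as the true one, on all the defective items that the reports have not yet located.

Section II gives the model and Section III reviews related work. Section IV states the results. The direct part is proved in Section V and the converse in Section VI. Section VII treats keys alone and unrestricted feedback, and Section VIII concludes.

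## II. Problem Formulation

Logarithms are in base $2$, and $\ell=\log N$. Throughout, $K\ge1$, $0<\delta<1$ and $0\le\gamma<1$ are fixed, $N\to\infty$, and $J=N^{\gamma+o(1)}$.

The defective set $\mathcal K$ is a uniformly random $K$-subset of the items. Let $W=(W_1,\dots,W_K)$ list it in uniformly random order, and write $W_A=(W_i)_{i\in A}$ for $A\subseteq[K]$. For a testing matrix $X\in\{0,1\}^{N\times T}$, the outcomes are

$$Y_t=\bigvee_{j\in\mathcal K}X_j(t).$$

Eve sees $Z_t$, which equals $Y_t$ with probability $\delta$ and is erased otherwise. The erasures are i.i.d. and independent of everything else. We write $Y^t=(Y_1,\dots,Y_t)$ and $Y=Y^T$, and likewise for other sequences.

The mixer has unlimited private randomness $M$. It receives two kinds of private feedback:

- A *key* $S$ of at most $R_sT$ uniform bits, independent of $(W,M)$ and known to the decoder.
- *Reports* $G_t=g_t(Y^t)\in\mathcal G_t$, where the functions $g_t$ are fixed and $\sum_t\log|\mathcal G_t|\le R_gT$.

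Column $t$ of $X$ is a function of $(M,S,G^{t-1})$. The decoder outputs $\hat{\mathcal K}(Y,S)$. These are the two uses of feedback considered in [5], namely random bits and test results. A link whose symbols may mix the two is treated in Section IV-D.

A coalition $\mathcal C$ gives Eve the statuses of its members and their rows $X_{\mathcal C}$. The leakage about the other items is

$$\Lambda_J=\max_{|\mathcal C|\le J}\ \max_{c\subseteq\mathcal C,\ |c|\le K} I(\mathcal K;Z,X_{\mathcal C}\mid \mathcal K\cap\mathcal C=c).$$

**Definition 1.** A sequence of algorithms is *reliable* if $P_e=P(\hat{\mathcal K}\ne\mathcal K)\to0$. It is *weakly secure* if $\Lambda_J/T\to0$, and *strongly secure* if $\Lambda_J\to0$. Its *rate* is $\liminf K\ell/T$.

We use two elementary facts. First, if two views satisfy $P(V\ne V')\le\xi\le1/2$, then conditioning on the indicator of $V\ne V'$ gives

$$I(\mathcal K;V)\le I(\mathcal K;V')+h(\xi)+\xi K\ell,\tag{1}$$

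where $h$ is the binary entropy function.

Second, suppose $T=O(\ell)$ and weak security holds. Fix $A\subseteq[K]$, and let $\mathcal C$ be an independent random set with $P(|\mathcal C|+|A|\le J)\to1$. Then

$$I(W;Z,X_{\mathcal C\cup W_A}\mid W_A,\mathcal C)=o(\ell).\tag{2}$$

Indeed, with probability $1-o(1)$ the size bound holds and $\mathcal C$ misses $\mathcal K$. Given this event and $(W_A,\mathcal C)$, the information is at most $\Lambda_J$. The complementary event and its indicator contribute $o(\ell)$.

## III. Related Work

The closest works are [4] and [5], in which Eve sees outcomes but no rows. The use of feedback for secrecy comes from wiretap channels [6], [7]. For degraded channels, [7] shows that it is optimal to send only a key, and [5] carries this conclusion over to GT. Our results show that it fails under collusion.

Gerbner and Vizer [8] study items that know the outcomes of their own tests and may share this knowledge. Their model is combinatorial, with no keys, and privacy there means that a group cannot identify the defective item with certainty. Gonen, Langberg and Sprintson [9] study GT under differential privacy, trading accuracy against privacy. We know of no earlier capacity result for secure GT with leaked rows.

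We borrow several tools. The codes in Section V are the coset codes of Ozarow and Wyner [10]. Conditioning on a core so that the rest of a set family is spread is familiar from work on sunflowers [11]. Selecting a key by its empirical performance is an Occam argument [12]. We also use the conservation law for directed information [13] and Blum's algorithm for experts that may abstain [14]. The versions we need are proved below.

## IV. Main Results

For $0\le k\le K$, define

$$\tau_k=k(1+\delta\gamma)+\frac{K-k}{1-\delta},\qquad 
\tau^*=\min_{0\le k\le K}\max\left\{\tau_k,\ \frac{K}{1-\delta+R_s},\ \frac{k\gamma}{R_g}\right\}.$$

The sequence $\tau_k$ is strictly decreasing. In the scheme, $k$ is the number of defective items that are screened.

### A. Direct (Sufficiency)

**Theorem 1.** *In the model of Section II, let $R_s\ge0$ and $R_g>0$. For every $\varepsilon>0$, there is a reliable and strongly secure sequence of algorithms with $T=\lceil(1+\varepsilon)\tau^*\log N\rceil$.*

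The proof is in Section V. The reports it uses are simply the outcomes of some of the tests.

### B. Converse (Necessity)

**Theorem 2.** *In the model of Section II, let $R_s\ge0$ and $R_g>0$. Every reliable and weakly secure sequence of algorithms satisfies $T\ge(1-o(1))\tau^*\log N$.*

The proof is in Section VI. It uses coalitions that may contain defective items.

### C. Secrecy Capacity Under Collusion

Let $C(R_f)$ be the supremum of the reliable and secure rates over all $R_s\ge0$ and $R_g>0$ with $R_s+R_g\le R_f$.

**Corollary 1.** *For $R_f>0$, under either weak or strong security,*

$$C(R_f)=\max_{0\le k\le K}\min\left\{\frac K{\tau_k},\ \frac{K(1-\delta+R_f)}{K+k\gamma}\right\}.$$

*Proof.* The choice $k=0$ gives $1-\delta$. For a given $k$, a rate $R>1-\delta$ corresponds in Theorems 1 and 2 to the constraints $R\le K/\tau_k$, $R_s\ge R-(1-\delta)$ and $R_g\ge k\gamma R/K$. Add the last two. ∎

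For $\gamma=0$ this is $\min\{1,1-\delta+R_f\}$, so coalitions of size $N^{o(1)}$ cost nothing. For $\gamma>0$, the capacity exceeds $1-\delta$ exactly when $R_f>\gamma(1-\delta)/K$, and it never exceeds $1/(1+\delta\gamma)$.

For example, $K=2$ and $\delta=\gamma=1/2$ give the following staircase.

| $R_f$ | $(0,\frac18]$ | $[\frac18,\frac7{26}]$ | $[\frac7{26},\frac{11}{26}]$ | $[\frac{11}{26},\frac7{10}]$ | $\ge\frac7{10}$ |
|---|---|---|---|---|---|
| $C(R_f)$ | $\frac12$ | $\frac{2+4R_f}{5}$ | $\frac8{13}$ | $\frac{1+2R_f}{3}$ | $\frac45$ |

### D. Keys Alone and Unrestricted Feedback

Without reports, even a small coalition reduces the value of the key.

**Theorem 3.** *Suppose there are no reports and $J\ge aK$ for a fixed integer $a\ge0$. Then every reliable and weakly secure sequence has rate at most $1-\delta+R_s/(a+1)$. In particular, the rate is at most $1-\delta$ if $J\to\infty$.*

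The general formulation in [5] allows *unrestricted feedback*. The lab draws $F_t\in\mathcal F_t$ from any kernel $\pi_t(\cdot\mid Y^{t-1},F^{t-1})$, with $\sum_t\log|\mathcal F_t|\le R_fT$. Column $t$ is a function of $(M,F^t)$, and the decoder sees $(Y,F)$. A key together with reports is a special case.

**Theorem 4.** *With unrestricted feedback of rate $R_f>0$, every reliable and weakly secure sequence has rate at most*

$$\min\left\{\frac1{1+\delta\gamma},\ \max\left\{1-\delta,\ \frac{K(1-\delta+R_f)}{K+\gamma}\right\}\right\}.$$

This bound equals $C(R_f)$ if $K=1$ or $\gamma=0$. For every $K$, it also equals $C(R_f)$ when

$$1-\delta+R_f\le\frac{K+\gamma}{\tau_1}\qquad\text{or}\qquad 1-\delta+R_f\ge\frac{1+\gamma}{1+\delta\gamma}.$$

We do not determine the capacity with unrestricted feedback in the remaining range.

## V. Code Construction and a Proof for Theorem 1

Fix a $k$ that attains $\tau^*$, and a small $\eta>0$. Label the items by $0,\dots,N-1$, using $b=\lceil\ell\rceil$ bits.

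### 1) Codebook Generation

**Lemma 1.** *If $d\le(1-\delta-\eta)n$, there is an invertible linear map of $\mathbb F_2^n$ with the following property, for all erasure patterns outside an exceptional set of probability $2^{-\Omega(n)}$. Whenever the first $d$ input bits are fixed and the others are uniform, the unerased output bits are uniform.*

*Proof.* Choose the map uniformly at random. The image $P$ of the last $n-d$ coordinates is a uniform subspace of codimension $d$. The property fails for a set of $e$ unerased positions only if $P^\perp$ contains a nonzero vector supported on that set. This has probability at most $2^{e+d-n}$. Also, $e\le(\delta+\eta/2)n$ except with probability $2^{-\Omega(n)}$. Now average over the map. ∎

Set

$$n_0=\left\lceil\frac b{1-\delta-\eta}\right\rceil,\quad n_1=\lceil(\gamma+\eta)\ell\rceil,\quad b_1=\lfloor(1-\delta-\eta)n_1\rfloor,\quad b_2=b-b_1.$$

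If $k\ge1$, take from $S$ $k$ disjoint subkeys of $\kappa=\min\{b_2,\lfloor R_sT/k\rfloor\}$ bits each, and set

$$n_2=\max\left\{b_2,\ \left\lceil\frac{b_2-\kappa}{1-\delta-\eta}\right\rceil\right\}.$$

Lemma 1 provides three encoders. In each, the listed input is completed by private random bits, drawn independently for every item and every word.

- The *plain word* has length $n_0$. Its input is the label, and $d=b$.
- The *screening word* has length $n_1$. Its input is the $b_1$ least significant label bits, and $d=b_1$.
- The *keyed word* has length $n_2$. Its input is the other $b_2$ label bits, with a subkey added to the last $\kappa$ of them, and $d=b_2-\kappa$.

### 2) Testing

The mixer privately gives each item an independent uniform color out of $Q=\lceil\sqrt\ell\,\rceil$. Each color class is tested, and the outcomes are reported. If fewer than $K$ classes are positive, all later pools are empty.

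Otherwise, each positive class has exactly one defective item. The positive classes, in order of color, receive separate blocks of tests. Only the members of a class take part in its block.

- In each of the first $k$ classes, the items use their screening words as rows, and the outcomes are reported. Items whose screening word differs from the outcomes are dropped. The remaining items continue with their keyed words, using the subkey of that class.
- In each of the other $K-k$ classes, the items use their plain words.

### 3) Decoding and Reliability

The outcomes in a block are the words of its defective item. The decoder inverts the linear maps and removes the subkey. It can fail only if two defective items share a color, so $P_e\le K^2/Q\to0$.

It remains to check the budgets. For $k\ge1$,

$$n_1+n_2\le\max\left\{(1+\delta\gamma)\ell,\ \frac{\ell-R_sT/k}{1-\delta}\right\}+O(\eta\ell).$$

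Hence, for every $k$, the number of tests is at most

$$\max\left\{\tau_k\ell,\ \frac{K\ell-R_sT}{1-\delta}\right\}+O(\eta\ell)\le\frac T{1+\varepsilon}+O(\eta\ell).$$

The number of report bits is $Q+kn_1\le R_gT/(1+\varepsilon)+O(\eta\ell)$. Both budgets hold for small $\eta$. Unused tests are empty.

### 4) Information Leakage at the Eavesdropper

Fix $\mathcal C$ and condition on $\mathcal K\cap\mathcal C=c$. Call a defective item outside $\mathcal C$, and its block, *honest*.

Obtain $V'$ from the view $V=(Z,X_{\mathcal C})$ by setting to zero the coalition's entries in the keyed parts of honest blocks. If the erasure pattern is exceptional for some word, let $V'$ instead be a dummy symbol.

Consider the colors of the coalition and of the honest defective items, the erasure pattern, the coalition's private bits, and the subkeys of the blocks that are not honest. These variables are jointly independent of $\mathcal K$. They determine all of $V'$ except the unerased outcomes in honest blocks. By Lemma 1, those outcomes are uniform given these variables and $\mathcal K$, whenever the pattern is not exceptional. Thus $V'$ is independent of $\mathcal K$.

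Outside the exceptional patterns, $V\ne V'$ only if a coalition member has the same screening word as an honest defective item. The label of such an item is uniform on at least $N/2$ values. Its screening word is independent of those of the coalition, and takes any given value with probability at most

$$\frac{\lceil N2^{-b_1}\rceil}{N/2}\,2^{-(n_1-b_1)}\le4\cdot2^{-n_1}.$$

Therefore $P(V\ne V')\le4KJ2^{-n_1}+2^{-\Omega(\ell)}=N^{-\Omega(1)}$, uniformly in $\mathcal C$ and $c$. By (1), $\Lambda_J\to0$. ∎

## VI. Converse (Necessity)

We may pass to a subsequence on which $T=O(\ell)$. Secrecy and Fano's inequality give

$$K\ell-o(\ell)\le H(\mathcal K|Z)\le H(Y|Z)+H(S)+H(\mathcal K|Y,S)\le(1-\delta+R_s)T+o(\ell),\tag{3}$$

$$T\ge H(Y|S)=I(W;Y|S)+H(Y|W,S)\ge K\ell+H(Y|W,S)-o(\ell).\tag{4}$$

These prove Theorem 2 for $\gamma=0$. For $\gamma>0$, we bound $H(Y|W,S)$, the part of the outcomes spent on the mixer's private randomness.

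**Proposition 1.** *Let $0<\eta<\gamma/2$. Consider a reliable and weakly secure sequence with $T=O(\ell)$ and a key of at most $\ell^4$ bits. There are integers $k=k(N)\in\{0,\dots,K\}$ such that*

$$k(\gamma-2\eta)\ell\le R_gT+o(\ell)\qquad\text{and}\qquad T\ge(\tau_k-2K\eta)\ell-o(\ell).$$

Theorem 2 follows from this and (3), by letting $\eta\to0$. The rest of this section proves the proposition.

### A. Locating Defective Items

Put $\Omega=(M,S)$ and $r=\sqrt\ell$. A *tuple* $w$ is an ordered list of $K$ distinct items, and $y(w)$ is the OR of its rows in the realized matrix.

Call $w$ *$t$-consistent* if $g_i(y(w)^i)=G_i$ for all $i\le t$. By induction on $t$, these are exactly the values of $W$ that produce $G^t$ under $\Omega$. Thus $W$ is uniform on them given $(\Omega,G^t)$.

For $A\subseteq[K]$, let $\nu_t(A)$ count the $t$-consistent tuples with $w_A=W_A$. For a parameter $\lambda\in[(\gamma-2\eta)\ell,(\gamma-\eta)\ell]$, put

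$$p=2^\lambda/N,\qquad \phi_t(A)=\log\big(\nu_t(A)\,p^{K-|A|}\big).$$

So $2^{\phi_t(A)}$ is the expected number of consistent completions of $W_A$ inside a random set of density $p$. We always have $\phi_t(A)\le(K-|A|)\lambda$, with equality up to $o(1)$ at $t=0$. For $A\subseteq B$,

$$\phi_t(B)-\phi_t(A)=\log P(W_{B\setminus A}\mid\Omega,G^t,W_A)-|B\setminus A|\log p.\tag{5}$$

Call $t$ *regular* if $|\phi_t(B)-\phi_t(A)|>r$ for all $A\subsetneq B$. Let $\beta_t$ be the probability that $t$ is not regular. Each such difference is affine in $\lambda$, with slope at most $-1$. Hence the average of $\beta_t$ over $\lambda$ is $O(r/\ell)$, and we can fix $\lambda$ so that

$$\beta_T+\frac1T\sum_{t=0}^{T-1}\beta_t=O(\ell^{-1/2}).\tag{6}$$

At time $t$, call a set $A$

- *located* if $\phi_t(A)\ge\phi_t(B)$ for all $B\subseteq A$;
- *spread* if $\phi_t(A)\ge\phi_t(B)$ for all $B\supseteq A$.

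Let $U_t$ be the union of all sets located at some time up to $t$. Then $U_0=\emptyset$ for large $N$. The sequence $\mathbf U=(U_0,\dots,U_T)$ is increasing, so $H(\mathbf U)=O(\log\ell)$. Put $\bar k=\mathbb E|U_T|$.

**Lemma 2.** *There is an event $\mathcal E$ of probability $1-o(1/\ell)$ on which the following hold.*

*(a) At every regular time $t$, the set $U_t$ is the unique set that is both located and spread.*

*(b) For every $t\ge1$, we have $\phi_t(U_t)\ge\phi_t(U_{t-1})-r|U_t\setminus U_{t-1}|$.*

*Proof.* For $t'\le t$ and any $A,B$,

$$\mathbb E\,\frac{P(W_{B\setminus A}\mid\Omega,G^{t'},W_{A\cap B})}{P(W_{B\setminus A}\mid\Omega,G^t,W_A)}\le1.$$

Let $\mathcal E$ be the event that all these ratios are at most $2^r$. By Markov's inequality, it fails with probability $O(T^22^{-r})$. On $\mathcal E$, equation (5) gives

$$\phi_t(A\cup B)-\phi_t(A)\ge\phi_{t'}(B)-\phi_{t'}(A\cap B)-r.$$

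So if $B$ is located at some time $t'\le t$, then

$$\phi_t(A\cup B)\ge\phi_t(A)-r\quad\text{for every }A.\tag{7}$$

For (b), add the sets located at time $t$ to $U_{t-1}$ one by one, and apply (7) whenever the union grows.

For (a), note that a maximizer of $\phi_t$ is both located and spread. If $A$ is spread and $t$ is regular, then (7) forces $B\subseteq A$, and hence $U_t\subseteq A$. If $A$ is also located, then $A\subseteq U_t$. ∎

The reports limit the size of $U_T$. With probability $1-o(1)$, the set $U_T$ is located at time $T$, so $\phi_T(\emptyset)\le(K-|U_T|)\lambda$. In that case,

$$-\log P(G|\Omega)=\phi_0(\emptyset)-\phi_T(\emptyset)\ge|U_T|\lambda-o(1).$$

The left side exceeds $R_gT+r$ with probability at most $2^{-r}$. Let $k$ be the largest integer in $\{0,\dots,K\}$ with $k\lambda\le R_gT+2r$. It satisfies the first assertion of Proposition 1, and

$$\bar k\le k+o(1).\tag{8}$$

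### B. The Coalition

Let $m=\lceil\ell^5\rceil$. Draw independent sets $\mathcal C_1,\dots,\mathcal C_m$, each containing every item independently with probability $p$. Their union $\mathcal C$ has expected size $o(J)$.

We let a defective item join the coalition once it has been located. For $1\le t\le T+1$, let $D_t$ consist of:

- the sets $\mathcal C_1,\dots,\mathcal C_m$ and $U_0,\dots,U_{t-1}$;
- the labels $W_{U_{t-1}}$;
- the first $\min\{t,T\}$ entries of the rows of $\mathcal C$ and of $W_{U_{t-1}}$.

Each $D_t$ determines the previous ones. Write $D=D_{T+1}$.

**Lemma 3.** *We have*

$$\sum_tI(W;Z_t|Z^{t-1},D_t)=o(\ell)\qquad\text{and}\qquad H(W|Z,D)\ge(K-\bar k)\ell-o(\ell).$$

*Proof.* For fixed $A$, define $D_t^A$ like $D_t$, but with the labels and rows of $W_A$ in place of those of $W_{U_{t-1}}$. By (2) and $H(\mathbf U)=O(\log\ell)$,

$$I(W;Z,D^A_{T+1}\mid W_A,\mathcal C_1,\dots,\mathcal C_m)=o(\ell).\tag{9}$$

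Each of $D_t$ and $D_t^A$ determines whether $U_{t-1}=A$, and they coincide on that event. Therefore

$$I(W;Z_t|Z^{t-1},D_t)\le\sum_AI(W;Z_t|Z^{t-1},D_t^A).$$

Summing over $t$, the chain rule and (9) give the first assertion.

Next, the quantity $(K-|A|)\ell-H(W|Z=z,D^A_{T+1}=d)$ is nonnegative, and by (9) its mean is $o(\ell)$. Restrict it to the event $U_T=A$ and sum over $A$. This gives the second assertion. ∎

### C. Learning a Substitute for the Key

**Lemma 4.** *Let $0\le t\le T$, and let $f(s,w,y)\in[0,1]$ depend on $y$ only through its first $\min\{t+1,T\}$ entries. There is a key value $\hat S$, computable from $(D_{t+1},G^t)$, such that*

$$\mathbb Ef(\hat S,W,Y)\le\mathbb Ef(S,W,Y)+O(\beta_t+1/\ell).$$

*The implied constant does not depend on $t$ or $f$.*

*Proof.* Fix $A$ and condition on $(\Omega,G^t,W_A)$. This fixes the relevant columns of $X$ and whether $A$ is located. It also fixes the set $\mathcal H$ of $t$-consistent tuples extending $W_A$. The tuple $W$ is uniform on $\mathcal H$ and independent of the sets $\mathcal C_i$. Write $n=|\mathcal H|$ and $v=K-|A|$.

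For $w\in\mathcal H$ and nonempty $B\subseteq A^c$, let $d(w_B)$ count the tuples of $\mathcal H$ that agree with $w$ on $B$. Call $w$

- *light* if $d(w_B)<2^{-r}np^{|B|}$ for all such $B$;
- *heavy* if $d(w_B)>2^{r}np^{|B|}$ for some such $B$;
- *borderline* otherwise.

Let $\beta$ be the fraction of borderline tuples. If $W$ is borderline then $t$ is not regular, so $\mathbb E\beta\le\beta_t$. At a regular time, $W$ is light exactly when $A$ is spread.

For each key value $s$, put

$$\Sigma_i(s)=\sum_{w\in\mathcal H:\ w_{A^c}\subseteq\mathcal C_i}f(s,w,y(w)),\qquad \bar f(s)=\frac1n\sum_{w\text{ light}}f(s,w,y(w)).$$

Let $\hat S_A$ minimize the median of $\Sigma_1(s),\dots,\Sigma_m(s)$. We split $\Sigma_i(s)/(np^v)$ into three parts.

*Heavy tuples.* For each $B$, at most $2^{-r}p^{-|B|}$ values of $w_B$ satisfy the heavy inequality. So $\mathcal C_i$ contains none of them, except with probability at most $2^{K-r}$.

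*Borderline tuples.* Their contribution has mean at most $\beta$. It is therefore at most $10\beta$ with probability at least $9/10$.

*Light tuples.* Their contribution has mean $\bar f(s)$. The set $\mathcal H$ is invariant under permutations of the positions in $A^c$, so at most $K!\,d(w_B)$ of its tuples contain the items of $w_B$. The variance is thus at most

$$\frac1{n^2p^{2v}}\sum_{w\text{ light}}\ \sum_{\emptyset\ne B\subseteq A^c}K!\,d(w_B)\,p^{2v-|B|}\le K!\,2^{K-r}.\tag{10}$$

Combining the three parts and using Chebyshev's inequality, for large $N$ we have

$$\left|\frac{\Sigma_i(s)}{np^v}-\bar f(s)\right|\le10\beta+\frac1\ell$$

with probability at least $3/4$, independently over $i$. By Hoeffding's inequality, the medians satisfy this bound for all $s$ at once, except with probability at most $2^{\ell^4}e^{-m/8}$. Hence the conditional mean of $\bar f(\hat S_A)-\bar f(S)$ is at most $20\beta+3/\ell$.

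Multiply by the indicator that $A$ is located, and remove the conditioning. This gives

$$\mathbb E\Big[\mathbf 1\{A\text{ located},\ W\text{ light}\}\big(f(\hat S_A,W,Y)-f(S,W,Y)\big)\Big]\le20\beta_t+3/\ell.$$

By Lemma 2(a), the indicator equals $\mathbf 1\{U_t=A\}$ except with probability $\beta_t+o(1/\ell)$. Sum over $A$ and take $\hat S=\hat S_{U_t}$, which is computable from $(D_{t+1},G^t)$. ∎

We apply Lemma 4 twice. First take $t=T$, and let $f$ indicate that $\hat{\mathcal K}(y,s)$ is not the set listed by $w$. Then $\mathcal K$ can be decoded from $(Y,D)$ with vanishing error probability, so

$$H(W|Y,D)=o(\ell).\tag{11}$$

Second, for $t<T$, define

$$\tilde P_t(y_{t+1}|y^t,w,s)=\Big(1-\frac1\ell\Big)P(Y_{t+1}=y_{t+1}\mid Y^t=y^t,W=w,S=s)+\frac1{2\ell}.$$

Here and below, conditional laws are defined arbitrarily on null events. Take $f=-\log\tilde P_t/\log(2\ell)$. Cross-entropy bounds entropy from above, so

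$$H(Y_{t+1}|Y^t,W,D_{t+1})\le H(Y_{t+1}|Y^t,W,S)+O\big((\beta_t+1/\ell)\log\ell\big).$$

Summing and using (6),

$$\sum_tH(Y_t|Y^{t-1},W,D_t)\le H(Y|W,S)+o(\ell).\tag{12}$$

### D. The Cost of Locating

**Lemma 5.** *We have $\sum_tH(Y_t|Y^{t-1},D_t)\ge H(Y|D)+\bar k\lambda-o(\ell)$.*

*Proof.* Expand $H(Y,D)$ in the order $D_1,Y_1,D_2,\dots,Y_T,D_{T+1}$. This gives

$$\sum_tH(Y_t|Y^{t-1},D_t)-H(Y|D)=\sum_tI(Y^t;D_{t+1}|D_t).$$

The same identity holds for $G$, and $G^t$ is a function of $Y^t$. It is therefore enough to prove the lemma with $G$ in place of $Y$. Put

$$\psi=(K-|U_T|)\lambda-\phi_T(U_T)\in[0,K\ell].$$

We show that

$$H(G|D)\le\mathbb E\psi+o(\ell),\qquad \sum_tH(G_t|G^{t-1},D_t)\ge\mathbb E\psi+\bar k\lambda-o(\ell).\tag{13}$$

*The first bound.* Use the notation of the proof of Lemma 4, with $t=T$. For each $A$, the probability that $W$ is light while the light fraction of $\mathcal H$ is below $2/\ell$ is at most $2/\ell$. If that fraction is at least $2/\ell$, apply (10) with $f=1$. With probability $1-o(1)$, the set $\mathcal C_1$ then supplies at least $2^{\phi_T(A)}/\ell$ consistent completions of $W_A$.

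By Lemma 2(a), this lower bound holds for $A=U_T$ with probability $1-o(1)$. Also, $|\mathcal C_1|\le2^{\lambda+1}$ with probability $1-o(1)$.

Now complete $W_{U_T}$ to a tuple $w$ uniformly at random from $\mathcal C_1$, and compute the reports of $y(w)$. This defines a distribution on report sequences that depends only on $D$. With probability $1-o(1)$, it gives $G$ mass at least $2^{-\psi-K}/\ell$. Mix it equally with the uniform distribution on the at most $2^T$ possible report sequences. The cross-entropy of this mixture is at most $\mathbb E\psi+o(\ell)$.

*The second bound.* For fixed $A$,

$$-\log P(G_t|\Omega,G^{t-1},W_A)=\phi_{t-1}(A)-\phi_t(A).$$

Apart from the independent sets $\mathcal C_i$, the variable $D_t$ is a function of $(\Omega,G^{t-1},U^{t-1},W_{U_{t-1}})$. Hence

$$\begin{aligned}H(G_t|G^{t-1},D_t)&\ge H(G_t|\Omega,G^{t-1},U^{t-1},W_{U_{t-1}})\\
&\ge\mathbb E[\phi_{t-1}(U_{t-1})-\phi_t(U_{t-1})]-\sum_AI(G_t;\mathbf U|\Omega,G^{t-1},W_A).\end{aligned}$$

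To see the last step, work on the event $U_{t-1}=A$. There, the gap between cross-entropy and entropy is the divergence between the conditional laws of $G_t$ with and without $U^{t-1}$. This divergence is nonnegative, and its mean over the whole space is at most the displayed mutual information.

Summed over $t$, the mutual informations contribute at most $2^KH(\mathbf U)=o(\ell)$. The remaining sum is always nonnegative, and it telescopes:

$$\sum_t[\phi_{t-1}(U_{t-1})-\phi_t(U_{t-1})]=\phi_0(\emptyset)-\phi_T(U_T)+\sum_t[\phi_t(U_t)-\phi_t(U_{t-1})].$$

On $\mathcal E$, Lemma 2(b) shows that this is at least $\psi+|U_T|\lambda-Kr-o(1)$. This proves (13). ∎

### E. Completing the Proof

Define

$$q_t=\sum_{y^t\text{ compatible with }Z^t}\ \prod_{i\le t}P(Y_i=y_i\mid Y^{i-1}=y^{i-1},W,D_i),\qquad q_0=1.$$

If $Z_t$ is erased, then $q_t=q_{t-1}$. Otherwise, $q_t/q_{t-1}$ is the probability of $Y_t$ under a distribution computed from $(Z^{t-1},W,D_t)$. Also, $q_T$ is at least its term $y=Y$. Therefore

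$$\sum_tH(Y_t|Y^{t-1},W,D_t)\ge-\mathbb E\log q_T\ge\delta\sum_tH(Y_t|Z^{t-1},W,D_t).$$

We have $\delta I(W;Y_t|Z^{t-1},D_t)=I(W;Z_t|Z^{t-1},D_t)$. So Lemma 3 lets us remove $W$ from the right side at a cost of $o(\ell)$. Replacing $Z^{t-1}$ by $Y^{t-1}$ can then only lower each term. With (12) and Lemma 5, we obtain

$$H(Y|W,S)\ge\delta\big(\bar k\lambda+H(Y|D)\big)-o(\ell).\tag{14}$$

By the chain rule, the unerased outcomes have entropy at least $\delta\sum_tH(Y_t|Y^{t-1},D)=\delta H(Y|D)$, given $D$ and the erasure pattern. Using Lemma 3 and (11),

$$(1-\delta)H(Y|D)\ge H(Y|Z,D)\ge H(W|Z,D)-H(W|Y,D)\ge(K-\bar k)\ell-o(\ell).\tag{15}$$

Combining (4), (14) and (15),

$$T\ge K\ell+\delta\bar k\lambda+\frac{\delta}{1-\delta}(K-\bar k)\ell-o(\ell).$$

The right side decreases in $\bar k$, so (8) allows us to replace $\bar k$ by $k$. Since $\lambda\ge(\gamma-2\eta)\ell$, Proposition 1 follows. ∎

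## VII. Keys Alone and Unrestricted Feedback

In both proofs we may assume $T=O(\ell)$, since otherwise the rate is zero.

### A. Proof of Theorem 3

Without reports, $X$ is a function of $(M,S)$. Draw $a+1$ independent uniform $K$-sets, and let $L_i$ consist of the first $i$ of them and their rows.

The $a+1$ terms $I(S;L_{i+1}|L_i)$, $0\le i\le a$, sum to at most $R_sT$. Jointly with $(S,L_i)$, the pair $(\mathcal K,X_{\mathcal K})$ has the law of the next sample. So for some $i\le a$,

$$I(S;\mathcal K,X_{\mathcal K}|L_i)\le\frac{R_sT}{a+1}.$$

By (2) and Fano's inequality,

$$\begin{aligned}K\ell-o(\ell)\le H(\mathcal K|Z,L_i)&\le H(Y|Z)+I(\mathcal K;S|Y,L_i)+o(\ell)\\&\le\Big(1-\delta+\frac{R_s}{a+1}\Big)T+o(\ell).\qquad∎\end{aligned}$$

### B. Proof of Theorem 4

For $\gamma=0$, the bound is $\min\{1,1-\delta+R_f\}$. It follows from the counting bound and from (3) with $F$ in place of $S$. Now let $0<\eta<\gamma/2$.

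*The bound $1/(1+\delta\gamma)$.* Generate each $F_t$ from $\lceil\ell^2\rceil$ fair bits, by rounding its kernel. For every value of $\mathcal K$, the new algorithm can be coupled to agree with the old one except with probability $2^{O(\ell)-\ell^2}$. It is thus reliable and, by (1), weakly secure.

Regard the fair bits as a key, and report every outcome. Then the mixer can compute $F$ itself. Proposition 1 applies, and gives $T\ge(\tau_K-2K\eta)\ell-o(\ell)$. Let $\eta\to0$.

*The other bound.* Put

$$c_f(y)=\prod_t\pi_t(f_t|y^{t-1},f^{t-1}),\qquad \theta_f(y)=\lfloor-\log c_f(y)\rfloor,\qquad \Theta=\theta_F(Y).$$

For each $y$, the map $f\mapsto c_f(y)$ is a probability distribution. Moreover, $c_F(Y)=P(F|M,\mathcal K)$. Hence

$$H(F|Y)\le\mathbb E[-\log c_F(Y)]=H(F|M,\mathcal K)\le R_fT-I(\mathcal K;F|M).\tag{16}$$

In particular $\mathbb E\Theta=O(\ell)$, so $H(\Theta)=O(\log\ell)$ and $P(\Theta>\ell^2)\to0$.

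Let $\mathcal H$ be the family of $K$-sets $w$ with $\theta_F(y(w))=\Theta$. Given $(M,F,\Theta)$, the set $\mathcal K$ is supported on $\mathcal H$, with probabilities within a factor $2$ of uniform. Define the event

$$\mathcal A=\Big\{\Theta\le\ell^2,\ \ |\mathcal H|\ge N^{-(\gamma-\eta)}\tbinom NK\Big\}.$$

After passing to a subsequence, one of two cases holds.

*Case 1: $P(\mathcal A)\to0$.* Since $H(\mathcal K|M,F,\Theta)\le\mathbb E\log|\mathcal H|$, we have $I(\mathcal K;F|M)\ge(\gamma-\eta)\ell-o(\ell)$. Secrecy, Fano's inequality and (16) give

$$K\ell\le H(Y|Z)+H(F|Y)+o(\ell)\le(1-\delta+R_f)T-(\gamma-\eta)\ell+o(\ell).$$

So the rate is at most $K(1-\delta+R_f)/(K+\gamma-\eta)$.

*Case 2: $P(\mathcal A)$ is bounded away from zero.* Let $L$ consist of $n=\lceil\ell^2N^{\gamma-\eta}\rceil$ independent uniform $K$-sets and their rows. We use $L$ to train a decoder that does not know $F$.

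Introduce an expert for each pair $(f,\theta)$ with $0\le\theta\le\ell^2$. There are $2^{O(\ell)}$ experts. On input $y$, the expert votes for $\hat{\mathcal K}(y,f)$ if $\theta_f(y)=\theta$, and abstains otherwise.

Start with unit weights and process the samples $w$ in order, predicting $w$ from $y(w)$ by weighted plurality. After a mistake, multiply the weights of correct voters by $3/2$ and those of wrong voters by $1/2$. At a mistake, the correct voters hold at most half of the voting weight. So the total weight never grows.

Suppose the algorithm makes $u$ mistakes on which a given expert votes correctly, and $u'$ on which it votes wrongly. Then $(3/2)^u2^{-u'}\le2^{O(\ell)}$, and hence

$$u+u'\le3u'+O(\ell).\tag{17}$$

Take as decoder the rule in force just before a uniformly chosen sample. Condition on $(M,F,\Theta)$ in $\mathcal A$, apply (17) to the expert $(F,\Theta)$, and take expectations over the samples. Each sample is independent of the rule applied to it, and at least $\ell^2$ samples fall in $\mathcal H$ on average. So the expected fraction of $\mathcal H$ that this decoder gets wrong is at most three times that of $\hat{\mathcal K}(\cdot,F)$, plus $O(1/\ell)$.

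Accounting twice for the factor $2$, the probability that $\mathcal A$ occurs and the decoder errs on $Y$ is at most $12P_e+O(1/\ell)$. Given that $\mathcal A$ occurs, we therefore have $H(\mathcal K|Y,L,\mathcal A)=o(\ell)$. By (2), and because the erasures are independent of $\mathcal A$,

$$K\ell-o(\ell)\le H(\mathcal K|Z,L,\mathcal A)\le H(Y|Z,\mathcal A)+o(\ell)\le(1-\delta)T+o(\ell).$$

So the rate is at most $1-\delta$. Letting $\eta\to0$ completes the proof. ∎

## VIII. Conclusions

For fixed $K$, and feedback made of a key and deterministic reports, we determined the capacity of secure adaptive GT against coalitions of $N^{\gamma+o(1)}$ items, $0\le\gamma<1$. A growing coalition removes the benefit of a key used on its own. Reports restore that benefit by telling the mixer where the key can be used safely. For $\gamma>0$ they restore it only in part, and for one defective item at a time.

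With unrestricted feedback, the threshold, the first step and the final plateau are unchanged. Whether such feedback can improve the intermediate steps for $K\ge2$ remains open. So do the cases of growing $K$ and of coalitions that contain only healthy items.
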